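\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\bigO}{\mathcal O}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tM}{\widetilde M}

\title{A Short Proof of the Convergence Rate of the\\ Incremental Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The incremental gradient method minimizes a finite sum by taking gradient steps on its terms in cyclic order. G\"urb\"uzbalaban, Ozdaglar and Parrilo determined its convergence rate on strongly convex sums for the stepsizes $R/k^s$, $s\in[0,1]$. We give one short, self-contained proof of their results for quadratic and for smooth components, with all constants and borderline cases. We write the error of a cycle exactly, and then subtract a multiple of the stepsize, possibly a negative one, from the distance to the solution. Neither Chung's lemmas nor expansions of matrix products are needed. The same proof extends the sharp quadratic constant to smooth components and identifies the leading term of the error. We also show that the companion theorem for the incremental Newton method needs an additional hypothesis, and prove it under that hypothesis with a smaller constant.
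\end{abstract}

\section{Introduction}

This paper is about the finite-sum problem
\begin{equation}\label{problem}
\min_{x\in\R^n} f(x),\qquad f=\sum_{i=1}^m f_i,
\end{equation}
in which $f$ is strongly convex and each component $f_i$ represents, for instance, a block of data or an agent in a network. The \emph{incremental gradient (IG) method} uses one component at a time. From a point $x_1^1\in\R^n$, its $k$th cycle computes
\begin{equation}\label{ig}
x_{i+1}^k=x_i^k-\alpha_k\nabla f_i(x_i^k),\qquad i=1,\dots,m,
\end{equation}
and the next cycle starts at $x_1^{k+1}=x_{m+1}^k$. Throughout, the stepsize is $\alpha_k=R/k^s$ with $R>0$ and $s\in[0,1]$.

The history of the method is surveyed in \cite{Bertsekas}. Nedi\'c and Bertsekas \cite{NB} obtained the rate $\bigO(1/\sqrt k)$ in distance without assuming differentiability, and Luo \cite{Luo} found the rate $\bigO(1/k)$ for a pair of scalar quadratics. The result that concerns us is the main theorem of G\"urb\"uzbalaban, Ozdaglar and Parrilo, which gives the rate $\bigO(1/k^s)$, provided $R$ is large enough when $s=1$. They state it for quadratic components in \cite[Theorem~3.1]{GOP} and for smooth components in \cite[Theorem~3.2]{GOP}. For quadratics, they expand a product of $m$ matrices to second order and carry the remainders along. For smooth components, they make a separate estimate that leads to a larger constant. Both arguments conclude by quoting Chung's lemmas \cite{Chung,Polyak}, which supply the four different asymptotic regimes.

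Later work has concentrated on non-asymptotic bounds and random orders. Mishchenko, Khaled and Richt\'arik \cite{MKR} gave a short analysis for convex components and constant stepsize, and their comparison sequence is developed further in \cite{LGH}. Decaying stepsizes are treated in \cite{AYS,JLMQ,Nguyen} through variants of Chung's lemmas. To our knowledge, these analyses do not recover the theorem of \cite{GOP} with its constants and its full range of $R$ and $s$. We therefore take the original proof as the one to compare with.

We keep from \cite{GOP} the view of a cycle as a gradient step with an error, and shorten the proof in two ways. First, we use an exact formula for the error. It has no remainder and holds for quadratic and smooth components alike, so the two theorems become one (Theorem~\ref{main}). Second, we replace Chung's lemmas by a one-line rearrangement, in which $K\alpha_k$ is subtracted from the distance to the solution. Because $K$ may be negative, this single step covers $s=0$, $0<s<1$, and $s=1$ on both sides of the critical value of $R$. At the critical value the recursion telescopes.

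Both devices have precedents. A double sum of averaged Hessians like ours is used for the Newton method in \cite[Appendix~A]{GOP}. Subtracting a positive multiple of the expected rate is a classical step in proofs of Chung's lemmas, and is the basis of \cite[Theorem~2.1]{JLMQ}. Our contribution is to show that these two steps, with the sign restriction dropped, leave almost nothing else to prove.

We also revisit the \emph{incremental Newton (IN) method} of \cite{GOPN}, in the form studied in \cite{GOP}. With stepsize $R/k$ it reads
\begin{equation}\label{in}
H_i^k=H_{i-1}^k+\nabla^2f_i(x_i^k),\qquad
x_{i+1}^k=x_i^k-R\,(H_i^k)^{-1}\nabla f_i(x_i^k),
\end{equation}
where $H_0^1=I$, $H_0^{k+1}=H_m^k$ and $x_1^{k+1}=x_{m+1}^k$. Section~\ref{sec-in} corrects and sharpens the rate theorem for this method. The proof of Theorem~\ref{main} does not depend on that section.

\paragraph{Notation.} We use the Euclidean norm for vectors and the induced norm for matrices. \emph{Smooth} means twice continuously differentiable. For smooth $h$ we put $\nabla^2h[x,y]=\int_0^1\nabla^2h(x+t(y-x))\,dt$, so that
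\begin{equation}\label{ftc}
\nabla h(y)-\nabla h(x)=\nabla^2h[x,y]\,(y-x).
\end{equation}
The solution of \eqref{problem} is $x^*$, and
\[
\dist_k=\|x_1^k-x^*\|,\qquad g_i=\nabla f_i(x^*),\qquad
P_i=\nabla^2f_i(x^*),\qquad P=\sum_{i=1}^mP_i.
\]

\section{Preliminaries}

Define
\[
\gamma_k=\frac{\alpha_k-\alpha_{k+1}}{\alpha_k^2}
=\frac{k^s}{R}\Big(1-\big(1+\tfrac1k\big)^{-s}\Big),\qquad
\gamma=\lim_{k\to\infty}\gamma_k=
\begin{cases}0,&s<1,\\ 1/R,&s=1.\end{cases}
\]

\begin{lemma}\label{shift}
Let $a>0$ and $u_k,\mu_k\ge0$. Suppose that for all $k\ge k_0$ we have $a\alpha_k\le1$ and
\begin{equation}\label{scalar}
u_{k+1}\le(1-a\alpha_k)u_k+\alpha_k^2\mu_k.
\end{equation}
If a real number $K$, of either sign, satisfies $K(a-\gamma_k)\ge\mu_k$ for all $k\ge k_0$, then
\begin{equation}\label{contract}
u_{k+1}-K\alpha_{k+1}\le(1-a\alpha_k)(u_k-K\alpha_k),\qquad k\ge k_0.
\end{equation}
Consequently, if $a\ne\gamma$ and $\mu>\limsup_k\mu_k$, then
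\begin{equation}\label{bound}
u_k\le\frac{\mu\,\alpha_k}{a-\gamma}+\bigO(\rho_k),\qquad
\rho_k:=e^{-a(\alpha_1+\dots+\alpha_{k-1})}.
\end{equation}
\end{lemma}

\begin{proof}
Inserting $\alpha_k^2\mu_k\le K(a\alpha_k^2-\alpha_k+\alpha_{k+1})$ into \eqref{scalar} gives \eqref{contract}. The choice $K=\mu/(a-\gamma)$ is admissible after increasing $k_0$, since $K(a-\gamma_k)\to\mu$. Iterating \eqref{contract} and using $0\le1-a\alpha_k\le e^{-a\alpha_k}$ gives \eqref{bound}.
\end{proof}

Note that $\rho_k\le k^{-Ra}$ if $s=1$, and $\rho_k\le e^{-Ra(k-1)^{1-s}}$ if $s<1$. In particular, $\rho_k=o(\alpha_k)$ whenever $a>\gamma$.

\section{Convergence rate analysis for IG}

\subsection{Rate for quadratic and smooth component functions}

The hypotheses are those of \cite{GOP}, except that we never require the components to be convex.

\begin{assumption}\label{a-convex}
Each $f_i$ is smooth, and $f(x)-\frac c2\|x\|^2$ is convex for some $c>0$.
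\end{assumption}

\begin{assumption}\label{a-cases}
At least one of the following holds.
\begin{itemize}
\item[\rm(Q)] Every $f_i$ is quadratic.
\item[\rm(B)] All the iterates $x_i^k$ lie in a compact ball $\X$.
\end{itemize}
\end{assumption}

In case (B) we use the constants
\[
G=\max_i\max_{x\in\X}\|\nabla f_i(x)\|,\qquad
L_i=\max_{x\in\X}\|\nabla^2f_i(x)\|,\qquad
L=\sum_{i=1}^mL_i,\qquad \tM=LGm.
\]

By \eqref{ig}, $x_j^k-x_1^k=-\alpha_k\sum_{i=1}^{j-1}\nabla f_i(x_i^k)$. Applying \eqref{ftc} to each $f_j$ and summing over $j$, we get
\[
\sum_{j=1}^m\nabla f_j(x_j^k)=\nabla f(x_1^k)-\alpha_kE_k,\qquad
E_k:=\sum_{1\le i<j\le m}\nabla^2f_j[x_1^k,x_j^k]\,\nabla f_i(x_i^k).
\]
With $A_k=\nabla^2f[x^*,x_1^k]\succeq cI$, a cycle is therefore described exactly by
\begin{equation}\label{exact}
x_1^{k+1}-x^*=(I-\alpha_kA_k)(x_1^k-x^*)+\alpha_k^2E_k,
\end{equation}
and hence
\begin{equation}\label{rec}
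\dist_{k+1}\le(1-c\alpha_k)\,\dist_k+\alpha_k^2\|E_k\|
\qquad\text{if }\alpha_k\|A_k\|\le1.
\end{equation}
In case (B), $\|E_k\|\le\sum_j(j-1)L_jG\le\tM$. In case (Q), $A_k=P$, so \eqref{exact} shows that $E_k$ is the vector called $E(\alpha_k)$ in \cite{GOP}. We set
\[
v=\sum_{1\le i<j\le m}P_jg_i,\qquad M=\|v\|,\qquad M_\infty=\sup_k\|E_k\|.
\]

\begin{theorem}\label{main}
Under Assumptions~\ref{a-convex} and \ref{a-cases}, the IG iterates with stepsize $\alpha_k=R/k^s$ satisfy the following.
\begin{itemize}
\item[$(i)$] If $s=1$, then
\begin{align*}
&\limsup_{k\to\infty}k\,\dist_k\le\frac{R^2M}{Rc-1}&&\text{for }R>1/c,\\
&\dist_k=\bigO(k^{-1}\log k)&&\text{for }R=1/c,\\
&\dist_k=\bigO(k^{-Rc})&&\text{for }R<1/c.
\end{align*}
\item[$(ii)$] If $0<s<1$, then $\displaystyle\limsup_{k\to\infty}k^s\,\dist_k\le RM/c$.
\item[$(iii)$] If $s=0$ and $\alpha=R$, then
\[
\dist_{k+1}\le(1-c\alpha)^k\,\dist_1+\frac{\alpha C}{c},\qquad k\ge1.
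\]
This holds with $C=M_\infty$ in case {\rm(Q)} when $\alpha\le1/\|P\|$, and with $C=\tM$ in case {\rm(B)} when $\alpha\le1/L$.
\end{itemize}
Moreover, in case {\rm(B)} the constant in $(i)$ and $(ii)$ satisfies $M\le\tM$.
\end{theorem}

\begin{proof}
Let $s>0$. In both cases the matrices $A_k$ are bounded, so \eqref{rec} holds for large $k$.

The vectors $E_k$ are bounded too. We have seen this in case (B). In case (Q), $E_k$ is an affine function of $x_1^k$ whose coefficients are polynomials in $\alpha_k\in(0,R]$, so $\|E_k\|\le h(1+\dist_k)$ for a constant $h$. For large $k$ we have $h\alpha_k\le c/2$, and \eqref{rec} gives
\[
\dist_{k+1}\le\Big(1-\frac{c\alpha_k}2\Big)\dist_k+\frac{c\alpha_k}2\le\max\{\dist_k,1\}.
\]
Thus $\dist_k$ is bounded, and so is $E_k$.

If $c\ne\gamma$, then for every $\mu>\limsup_k\|E_k\|$, Lemma~\ref{shift} with $a=c$ gives
\[
\dist_k\le\frac{\mu\,\alpha_k}{c-\gamma}+\bigO(\rho_k).
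\]
When $c>\gamma$, the second term is $o(\alpha_k)$. This yields $(ii)$ and the first line of $(i)$, with $\limsup_k\|E_k\|$ in place of $M$. When $c<\gamma$, that is, $s=1$ and $Rc<1$, the first term is negative, and so $\dist_k=\bigO(k^{-Rc})$. If instead $c=\gamma$, then $c\alpha_k=1/k$ and \eqref{rec} reads
\[
k\,\dist_{k+1}\le(k-1)\,\dist_k+\bigO(1/k),
\]
which sums to $k\,\dist_{k+1}=\bigO(\log k)$.

In every case $x_1^k\to x^*$. By \eqref{ig}, $x_i^k\to x^*$ for each $i$, so $E_k\to v$ by continuity. Therefore $\lim_k\|E_k\|=M$, and $M\le\tM$ in case (B). This proves $(i)$ and $(ii)$.

For $(iii)$ we may assume $C<\infty$. By \eqref{rec},
\begin{equation}\label{const}
\dist_{k+1}\le(1-c\alpha)\,\dist_k+\alpha^2C,\qquad k\ge1,
\end{equation}
because $A_k=P$ in case (Q) and $\|A_k\|\le L$ in case (B). (The last bound uses $x^*\in\X$, as \cite{GOP} does implicitly. Appendix~\ref{app-ball} proves \eqref{const} without this condition.) Since $\gamma_k=0$, we may take $K=C/c$ and $k_0=1$ in \eqref{contract}. Iterating gives $(iii)$.
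\end{proof}

\begin{remark}
Case (Q) is \cite[Theorem~3.1]{GOP}. Case (B) contains \cite[Theorem~3.2]{GOP}, which has $\tM$ in place of $M$. The original proof for quadratics absorbs a term of order $\alpha_k^2\,\dist_k$ by decreasing $c$ slightly. For $s=1$ and $Rc\le1$, that step by itself gives only $\bigO(k^{-b})$ for each $b<Rc$. We apply Lemma~\ref{shift} with $c$ itself, so the stated borderline rates need no further argument.
\end{remark}

\subsection{Lower bounds}

In \cite{GOP}, the tightness of the rate $1/k^s$ is shown by examples. If we subtract a vector from \eqref{exact}, rather than a number from \eqref{rec}, we obtain the leading term for every instance.

\begin{corollary}\label{limit}
In the setting of Theorem~\ref{main}, let $0<s<1$, or let $s=1$ and $Rc>1$. Then
\[
\lim_{k\to\infty}\frac{x_1^k-x^*}{\alpha_k}=w:=(P-\gamma I)^{-1}v.
\]
\end{corollary}

\begin{proof}
Put $y_k=x_1^k-x^*-\alpha_kw$. By \eqref{exact},
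\[
y_{k+1}=(I-\alpha_kA_k)y_k+\alpha_k^2\big(E_k-A_kw+\gamma_kw\big).
\]
The last bracket tends to $v-Pw+\gamma w=0$. Hence \eqref{bound} holds for $u_k=\|y_k\|$ with $a=c$ and every $\mu>0$, which gives $\|y_k\|=o(\alpha_k)$.
\end{proof}

For these stepsizes, then, $\dist_k=\Theta(1/k^s)$ whenever $M\ne0$, and the constants in Theorem~\ref{main}$(i)$ and $(ii)$ are attained whenever $P=cI$. Limits of this form are familiar in stochastic approximation \cite{Fabian}. An analogue for averaged iterates under random reshuffling is given in \cite[Theorem~3]{GOPR}.

\section{Convergence rate analysis for IN}\label{sec-in}

Let $\|z\|_*=\|P^{1/2}z\|$ and $B=\sum_i\|P^{-1/2}g_i\|$. For convex components satisfying Assumption~\ref{a-convex}, bounded iterates and $R>1$, Theorem~4.1 of \cite{GOP} asserts that
\[
\limsup_{k\to\infty}k\|x_1^k-x^*\|_*\le\frac{BR(R+1)}{R-1}.
\]
Its proof takes the convergence of the iterates from \cite{GOPN}, where each component is assumed strongly convex. Convergence can fail if only the sum is strongly convex.

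\begin{example}
Let $f_1(x)=(x-1)^4+2x/R$ and $f_2(x)=(x+1)^4-2x/R$ on $\R$. Both are convex, $f''\ge24$, and $x^*=0$. Start \eqref{in} at $x_1^1=1$. Since $f_1''(1)=f_2''(-1)=0$ and $f_1'(1)=-f_2'(-1)=2/R$, we have $H_i^k=1$, $x_1^k=1$ and $x_2^k=-1$ for all $k$. The iterates are bounded, but $\dist_k=1$.
\end{example}

Once convergence is granted, the asserted bound holds even without the factor $(R+1)/(R-1)$.

\begin{theorem}\label{newton}
Let the $f_i$ be convex and satisfy Assumption~\ref{a-convex}, and let $R>1$. Suppose that the iterates \eqref{in} satisfy $x_i^k\to x^*$ for each $i$. This is the case if they are bounded and at least one $f_i$ is strongly convex. Then
\[
\lim_{k\to\infty}k(x_1^k-x^*)=RP^{-1}\sum_{1\le i<j\le m}P_jP^{-1}g_i,
\qquad
\lim_{k\to\infty}k\|x_1^k-x^*\|_*\le RB.
\]
\end{theorem}

The proof, in Appendix~\ref{app-newton}, follows the vector $H_0^k(x_1^k-x^*)$, as in the information form of the Kalman filter (compare \cite[Lemma~2.1]{GOPN}). In this variable the gradients $g_i$ cancel exactly over a cycle.

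\section{Conclusion}

The IG rates of \cite{GOP}, for quadratic and smooth components and for constant and decaying stepsizes, follow from the identity \eqref{exact} and the rearrangement \eqref{contract}, with one telescoping sum at the critical stepsize. The threshold $Rc=1$ appears as the point where the coefficient $\mu/(c-\gamma)$ changes sign. The same lemma gives the leading term of the error for IG, and for IN when it converges.

\appendix

\section{Constant stepsize when the ball does not contain $x^*$}\label{app-ball}

We prove \eqref{const} in case (B) without assuming $x^*\in\X$. Note that $c\le L$, as one sees from $\nabla^2f$ at any point of $\X$. Fix $k$, put $\Delta=x_1^{k+1}-x_1^k$, and for $t\in[0,1]$ let $x(t)=x_1^k+t\Delta\in\X$ and $\phi(t)=\|x(t)-x^*\|$. Each inner step has length at most $\alpha G$, so
\[
\phi(t)\ge\dist_k-t\alpha Gm,\qquad
\|x(t)-x_j^k\|\le\alpha G\big((1-t)(j-1)+t(m+1-j)\big).
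\]
If $\phi\equiv0$ there is nothing to prove. Otherwise the Lipschitz function $\phi$ vanishes at most once, and elsewhere $\phi'=\langle x(t)-x^*,\Delta\rangle/\phi$. We have
\[
\Delta=-\alpha\nabla f(x(t))+\alpha\sum_{j=1}^m\big(\nabla f_j(x(t))-\nabla f_j(x_j^k)\big),
\]
so strong convexity gives $\phi'(t)\le-c\alpha\phi(t)+\alpha\sum_jL_j\|x(t)-x_j^k\|$. Integrating over $[0,1]$ yields
\[
\dist_{k+1}-\dist_k\le-c\alpha\,\dist_k+\tfrac12\alpha^2(c+L)Gm
\le-c\alpha\,\dist_k+\alpha^2\tM.
\]

\section{Proof of Theorem~\ref{newton}}\label{app-newton}

\emph{The rate.} Since $x_i^k\to x^*$, Ces\`aro averaging gives $H_i^k/k\to P$ for $0\le i\le m$. Put $z_i^k=x_i^k-x^*$ and $p_k=H_0^kz_1^k$. By \eqref{in} and \eqref{ftc},
\begin{align*}
H_j^kz_{j+1}^k-H_{j-1}^kz_j^k
&=\nabla^2f_j(x_j^k)z_j^k-R\nabla f_j(x_j^k)
=-Rg_j-\big((R-1)P_j+o(1)\big)z_j^k,\\
kz_j^k&=\big(P^{-1}+o(1)\big)p_k-RP^{-1}\sum_{i=1}^{j-1}g_i+o(1).
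\end{align*}
Sum the first line over $j$, use $\sum_jg_j=0$, and insert the second line. With $p=R\sum_{i<j}P_jP^{-1}g_i$, the result is
\[
p_{k+1}-p=\Big(1-\frac{R-1}k\Big)(p_k-p)+o(1/k)\big(1+\|p_k-p\|\big).
\]
Hence $u_k=\|p_k-p\|/k$ satisfies $u_{k+1}\le(1-\alpha_k+o(\alpha_k))u_k+o(\alpha_k^2)$. Lemma~\ref{shift}, with any $a\in(1/R,1)$ and every $\mu>0$, gives $u_k=o(1/k)$. Thus $p_k\to p$ and $kz_1^k\to P^{-1}p$. Finally, $0\preceq\sum_{j>i}P_j\preceq P$ by convexity, so
\[
\|P^{-1}p\|_*\le R\sum_{i=1}^m\Big\|P^{-1/2}\Big(\sum_{j>i}P_j\Big)P^{-1/2}\Big\|\,\|P^{-1/2}g_i\|\le RB.
\]

\emph{The sufficient condition for convergence.} Suppose that the iterates are bounded and one component is strongly convex. Then $bkI\preceq H_i^k\preceq b'kI$ for some $b,b'>0$, and $H_i^k-H_0^k=\bigO(1)$. It follows that $x_i^k-x_1^k=\bigO(1/k)$ and $(H_i^k)^{-1}-(H_0^k)^{-1}=\bigO(1/k^2)$. Therefore
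\[
x_1^{k+1}=x_1^k-R(H_0^k)^{-1}\nabla f(x_1^k)+\bigO(1/k^2).
\]
Now let $u_k=f(x_1^k)-f(x^*)$. Strong convexity gives $\|\nabla f(x_1^k)\|^2\ge2cu_k$, so Taylor's formula yields $u_{k+1}\le(1-2c\alpha_k/b')u_k+\bigO(\alpha_k^2)$. Lemma~\ref{shift}, with any $a\in(0,2c/b']$ different from $\gamma$, shows that $u_k\to0$. Hence $x_1^k\to x^*$, and so $x_i^k\to x^*$ for each $i$. \qed

\end{document}
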